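# Non-Separable Reweighted ℓ₁ Minimization for Finding Sparse Solutions in Totally Positive Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sampled Gaussian pulses, decaying exponentials and monomials form totally positive dictionaries, whose neighboring atoms can be arbitrarily coherent. In such a dictionary 2k measurements determine every k-sparse vector. Published efficient methods, however, need non-negative coefficients, well-separated atoms, or specially placed samples. We remove all three restrictions with a nearly optimal number of measurements. For every n × m dictionary whose maximal minors have a common strict sign, with m ≥ 2n and n ≥ ck log³(2k), a randomized reweighted ℓ₁ scheme recovers every k-sparse vector exactly. The guarantee does not depend on the support, signs, magnitudes, coherence or conditioning. The expected number of iterations is O(k log m), and the arithmetic cost is polynomial in n and log m. The weights have the non-separable form studied by Wipf and Nagarajan. In contrast, once m > 2n^{3/2}, every fixed choice of weights fails on some 2-sparse vector. We also prove stability under noise, and show that a real polynomial with k terms can be interpolated efficiently from any O(k log³(2k)) distinct points.**

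***Index Terms*—Chebyshev systems, iterative reweighting, sparse interpolation, super-resolution, total positivity.**

## I. Introduction

Given a dictionary $\Phi\in\mathbb R^{n\times m}$ with columns $\phi_j$ and a signal $y$, we consider the problem

$$\min_x\|x\|_0,\quad\text{s.t. } y=\Phi x. \tag{1}$$

Reweighted $\ell_1$ methods [6] replace it by a sequence of linear programs

$$\min_x\sum_j w_j|x_j|,\quad\text{s.t. } y=\Phi x, \tag{2}$$

with weights computed from earlier solutions. Wipf and Nagarajan [21] argued that these weights should be *non-separable*, so that each may depend on all coefficients of all past iterates. Their main example has the form

$$w_j=\left[\phi_j^T(\alpha I+\Phi\Gamma\Phi^T)^{-1}\phi_j\right]^{1/2} \tag{3}$$

with $\Gamma$ diagonal. They proved that it never does worse than $\ell_1$ minimization. If every $n$ columns are independent, then on each support of size at most $n/2$ where $\ell_1$ fails, it does better on a set of signals of positive measure. Those signals have rapidly decaying magnitudes.

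This leaves open whether non-separable weights can recover *all* sparse vectors from dictionaries too coherent for $\ell_1$. Since (1) is NP-hard [17], we look for a structural assumption that allows unlimited coherence.

We call $\Phi$ a *Chebyshev dictionary* if its $n\times n$ minors, with columns in their natural order, are nonzero and have a common sign. Every totally positive matrix qualifies. Standard examples [15] are $\Phi_{ij}=K(s_i,t_j)$ for arbitrary increasing sequences $s_i$ and $t_j$, with

$$K(s,t)=e^{-(s-t)^2},\qquad e^{-st},\qquad s^t\ \ (s>0),\qquad \frac1{s+t}\ \ (s,t>0).$$

In a Chebyshev dictionary with $m>n$, all $k$-sparse vectors are identifiable exactly when $n\ge 2k$. Efficient recovery has been established under three kinds of additional hypothesis.

1. *Non-negative coefficients.* Convex programming succeeds with $2k+1$ measurements [10]–[12], [19].
2. *Separated atoms.* For particular kernels, convex programming handles arbitrary signs if the atoms are far enough apart [3], [5].
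3. *Algebraic structure.* Prony-type methods need only $2k$ samples, but these must follow a prescribed pattern, such as a geometric progression [2], [20].

For monomials sampled at arbitrary positive rational points, Borodin and Tiwari [4] showed that the existence of a sparse interpolant is decidable. The efficient algorithms surveyed in [18] choose their own sample points. Other work dispenses with separation [8], or allows any dictionary when the support is random [7], but its goal is to approximate the signal rather than to recover $x$.

We show that $n=O(k\log^3 2k)$ suffices for exact polynomial-time recovery in every Chebyshev dictionary, without any of these hypotheses. This is within a factor $O(\log^3 2k)$ of the identifiability limit. It also does not grow with $m$, whereas uniform recovery by $\ell_1$ minimization requires $n=\Omega(k\log(m/k))$ for any dictionary [13].

Section II shows why separable penalties are inadequate here. Section III describes the scheme and states the main result, and Section IV treats noise and sparse interpolation. Proofs are in the Appendix.

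## II. Separable Weights and Penalties

No fixed weighting copes with a finely sampled Chebyshev dictionary, even if it is tailored to $\Phi$.

*Proposition 1:* Let $\Phi$ be a Chebyshev dictionary with $m>2n^{3/2}$, and let $w$ be any positive weights. Then some $x^*$ with two adjacent nonzero entries of opposite sign is not a minimizer of (2) for $y=\Phi x^*$.

Now consider a penalty $\sum_j f(w_j|x_j|)$ with $f$ concave and increasing and $f(0)=0$. If $f'(0^+)$ is finite, small multiples of this $x^*$ are not global minimizers. If $f'(0^+)$ is infinite, every basic feasible solution (BFS) is a local minimizer, because any feasible perturbation activates a zero coefficient. In either case the penalty has a wrong minimizer at sparsity two.

The remedy proposed in [21, Sec. III-C] is to design weights that move away from a non-degenerate BFS, meaning one with $n$ nonzeros. We will see that, with suitable weights, such a solution also indicates where the true support lies.

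## III. A Non-Separable Reweighting Scheme

### A. Weights That Reduce the Problem to a Plane

Let $C$ be a set of $n-2$ indices, and let $P$ be the orthogonal projector onto the plane perpendicular to the columns $\Phi_C$. In (3), take $\Gamma$ to be the indicator of $C$, multiply by $\sqrt\alpha$, and let $\alpha\to0$. This gives

$$w_j=\|P\phi_j\|_2 . \tag{4}$$

The coefficients in $C$ are unpenalized. Problem (2) then asks for the least $\ell_1$ representation of $Py$ by the unit vectors $\pm P\phi_j/w_j$, $j\notin C$.

These vectors are the distinct vertices of a polygon inscribed in a circle. The solution is therefore unique and uses at most the two vertices adjacent to the direction of $Py$. The nearer vertex has the larger value of $w_j|x_j|$. We use its index as a vote for the location of the support.

### B. Choosing the Unpenalized Set

Let $L$ be the least positive integer with $2^L\ge36kL$, and set

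$$r=2^L,\qquad T=64L^2r .$$

Then $L\ge9$ and $T=O(k\log^3 2k)$. We assume throughout that

$$n\ge16T,\qquad m\ge2n. \tag{5}$$

The scheme records past iterates in positive scores $\mu_j$, initially all equal to one. Write $W=\sum_j\mu_j$. One iteration has five steps.

**1) Retain the best indices.** Let $F$ consist of the $n-2-T$ indices with the largest scores, breaking ties by index. Rename the other $d=m-|F|$ indices $0,\dots,d-1$ in their natural order, and call them *positions*. Note that $d\ge16T$.

**2) Form cells.** Put $\pi_j=\mu_j/W+1/d$ for each position $j$. For $l=0,\dots,r-1$, let *cell* $l$ contain the positions $j$ with $\sum_{i<j}\pi_i\in[2l/r,\,2(l+1)/r)$. It is a possibly empty interval $[a_l,a_{l+1})$, where $a_0=0$ and $a_r=d$. Since $\pi_j\le1/|F|+1/d\le1/r$,

$$\text{each cell has score at most }3W/r\text{ and at most }3d/r\text{ positions.} \tag{6}$$

For $0\le h\le L-2$, a *block* of height $h$ consists of $2^h$ consecutive cells, starting at a multiple of $2^h$. We write $|J|=2^h$ for the number of cells in a block $J$.

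**3) Draw $C$.** Let $h(l)$ be the largest $h\le L-2$ such that $2^h$ divides $l$. Set $\epsilon_l=2^{-h(l)}/32$ and $q_l=L/\epsilon_l$. Draw independent counts $N_0,\dots,N_{r-1}$ with

$$\Pr(N_l=u)\ \propto\ (1+\epsilon_l)^{-|u-q_l|},\qquad u=0,\dots,2q_l. \tag{7}$$

Their sum is at most $64L(L-1)r\le T-3k$. Form a list $M$ with $N_l$ copies of each $a_l$, and fill it to length $T$ with independent uniform positions $u_1,u_2,\dots$.

Now *park* the entries one at a time: entry $a$ takes the first unoccupied position among $a,a+1,\dots$ modulo $d$. Let $Z(M)$ be the occupied set and put $C=F\cup Z(M)$.

**4) Solve (2)** with the weights (4), obtaining the iterate $x$.

**5) Update the scores.** Let $j^*$ maximize $w_j|x_j|$ over $j\notin C$, breaking ties by index. Choose the *pivot* to be either $j^*$ or its cyclic predecessor among the indices outside $C$, each with probability $1/2$. Let $g_j=2^{-h}$, where $h$ is the least height of a block containing both $j$ and the pivot. Let $g_j=0$ if there is no such block or if $j\in F$. Set

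$$\mu_j\to\mu_j(1+g_j). \tag{8}$$

Several ingredients are borrowed. Update (8) and its potential function follow the multiplicative weights method [1], [9]. The parking rule comes from [16]. Distribution (7) is a truncated form of the geometric noise used in differential privacy [14], chosen because it barely changes under a unit shift.

### C. Recovery Guarantee

*Theorem 1:* Let $\Phi$ be any Chebyshev dictionary satisfying (5), and let $y=\Phi x^*$ for any $x^*$ with $\|x^*\|_0\le k$. Stop the scheme at its first $k$-sparse iterate.

1. The output is $x^*$, and the expected number of iterations is at most $24k\ln m+8$.
2. The first $s$ iterations can be executed with $\mathrm{poly}(n,s,\log m)$ arithmetic operations and comparisons, reading $O(s(n+\log m))$ columns of $\Phi$.

Only the algorithm is random, and its randomness affects only the running time. Restarting after every $\lceil48k\ln m\rceil+16$ iterations gives expected arithmetic cost $\mathrm{poly}(n,\log m)$. For explicitly given rational data, the expected bit complexity is polynomial in the input length. If $k$ is unknown, one can use the largest value allowed by (5).

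The main step is to show that the votes are informative. Let $S$ denote the support of $x^*$.

*Theorem 2:* In the setting of Theorem 1, whatever the current scores, an iteration has probability at least $1/4$ of producing either $x=x^*$ or

$$\sum_{i\in S}g_i\ge\tfrac12. \tag{9}$$

By comparison, the score-weighted average of $g_j$ never exceeds $1/(24k)$. The support therefore gains on the rest of the dictionary.

To prove Theorem 2, we imagine inserting the true atoms into $C$ one at a time. Once all are inserted, $Py=0$ and there is no direction to vote for. An exchange inequality, related to the Rolle step in the proof of Descartes' rule of signs, shows that inserting an atom hardly reduces the vote for an interval that does not contain it. Intervals far from the support must then have had few votes to begin with. The loss at each insertion is proportional to the vote in a neighborhood of the interval. This locality makes the losses summable with nearly linearly many measurements.

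Unlike the schemes of [21], ours is not presented as descent on a fixed penalty. Their comparison with $\ell_1$ minimization can be retained by first solving the unweighted problem and always keeping the sparsest solution found.

## IV. Extensions

*Noisy Measurements:* The iteration needs no modification when $y$ is perturbed. Normalize the columns to unit length, and let $\rho\in(0,1]$ be the least singular value of any $n$-column submatrix of $\Phi$.

*Theorem 3:* Let $\Phi$ be a Chebyshev dictionary satisfying (5), and let $\|y-\Phi x^*\|_2\le\eta$ with $\|x^*\|_0\le k$. Run $\lceil48k\ln m\rceil+16$ iterations, truncate each iterate to its $k$ largest entries in magnitude, and let $\hat x$ be the truncation with the least residual. With probability at least $1/2$,

$$\|\hat x-x^*\|_2\le152\,k^{3/2}\rho^{-5}\eta .$$

Taking the least residual over $b$ independent runs reduces the failure probability to $2^{-b}$. Neither $\eta$ nor $\rho$ needs to be known. For coherent dictionaries $\rho$ is very small, so this is mainly a statement about precision: the scheme loses $O(\log(2k/\rho))$ bits. Some dependence on conditioning is unavoidable even when the support is known.

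*Sparse Interpolation:* For the kernels of Section I, the requirement $m\ge2n$ is harmless because further atoms can be appended. Taking $\Phi_{ij}=s_i^{\,j-1}$ gives the following consequence.

*Corollary 1:* Let $n=16T=O(k\log^3 2k)$. A real polynomial with at most $k$ terms and degree below $m$ can be recovered from its values at any $n$ distinct positive points, or any $2n$ distinct real points. The expected number of arithmetic operations and comparisons is $\mathrm{poly}(k,\log m)$.

Indeed, each column can be computed by repeated squaring. Among $2n$ distinct real points, some $n$ are nonzero with a common sign, and the substitution $s\mapsto-s$ preserves the number of terms. The corollary counts arithmetic operations, since the values themselves may have bit length proportional to $m$.

Theorem 1 likewise recovers signed sums of Gaussians or exponentials, with parameters on an arbitrarily fine grid, from arbitrarily placed samples.

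## V. Conclusion

Weights of the form (3), driven by a randomized record of past iterates, recover every $k$-sparse vector in every Chebyshev dictionary from $O(k\log^3 2k)$ measurements. On this class the advantage of non-separable reweighting extends to all signals, at a sparsity within logarithmic factors of the identifiability limit.

We do not know whether $O(k)$ measurements suffice. Our constants are large and unoptimized, and we make no claim about practical performance. Atoms that lie off the grid are covered only to the extent that their displacement can be treated as noise.

## Appendix

Negating a row if necessary, we assume that all ordered maximal minors are positive.

*Proof of Proposition 1:* Let $\|v\|$ be the optimal value of (2) for $y=v$. This is a norm on $\mathbb R^n$, and $\psi_j=\phi_j/w_j$ has $\|\psi_j\|\le1$. If the proposition fails, then $\|a\psi_j-b\psi_{j+1}\|=a+b$ for all $a,b>0$ and $j<m$.

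By John's theorem there is a Euclidean norm $|\cdot|$ with $|v|\le\|v\|\le\sqrt n\,|v|$. The vectors $e_j=\psi_j/|\psi_j|$ satisfy $\|e_j-e_{j+1}\|\ge2$, so consecutive ones make an angle of at least $2/\sqrt n$. A random hyperplane through the origin separates two vectors with probability equal to their angle divided by $\pi$. Hence some linear functional changes sign at least $2(m-1)/(\pi\sqrt n)$ times along the columns.

By Cramer's rule, any $n+1$ ordered columns have a linear relation with strictly alternating coefficients. No functional can therefore change sign $n$ times. It follows that $m\le1+\frac\pi2\sqrt n\,(n-1)\le2n^{3/2}$, a contradiction. ■

*Setting for Theorems 1–3:* Positive column scalings change neither the products $w_j|x_j|$ nor the supports of the iterates, so we assume unit columns. We allow noise $\eta\ge0$ throughout and write $y^*=\Phi x^*$. Call an iterate *accurate* if

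$$\|x-x^*\|_2\le53\,k\eta/\rho^4 .$$

For $\eta=0$ this means $x=x^*$.

Every column is at distance at least $\rho$ from the span of any $n-1$ others. Consequently:

(∗) After at most $n-2$ columns are projected out, every other column has length at least $\rho$, and any two of them span lines at an angle of at least $\rho$.

Until the proof of Theorem 1, we fix the scores, and hence $F$ and the cells. Let $S'$ be the set of positions belonging to $S$.

*Signs Attached to Lists:* We extend parking to lists of at most $T+1$ integers. Entry $a$ moves to the least integer $z\ge a$ whose residue modulo $d$ is unoccupied, and it occupies that residue.

The occupied set $Z(M)$ and the sum of the integers $z$ do not depend on the order of the entries. To see this, exchange two consecutive entries. If their first free residues differ, they do not interact. Otherwise one takes that residue and the other continues to the next free one, travelling the same extra distance in either order.

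Thus $\sum\lfloor z/d\rfloor$ is also independent of the order. For a list of length $T+1$, define

$$\sigma(M)=(-1)^{\sum\lfloor z/d\rfloor}\,\operatorname{sgn}\det\left[\Phi_{F\cup Z(M)},\,y^*\right],$$

with the dictionary columns in natural order and $\operatorname{sgn}0=0$. This is a symmetric function of the entries.

Write $(M,u)$ for $M$ with $u$ appended. For a list $M$ of length $T$, define a measure on the integers by

$$\nu_M(u)=\tfrac12\,|\sigma(M,u)-\sigma(M,u+1)| .$$

Adding $d$ to an entry negates $\sigma$. Hence $\nu_M$ is $d$-periodic and depends only on the residues of the entries of $M$.

*Lemma 1:* Let $M$ have length $T$, let $C=F\cup Z(M)$, and let $P$ be as in (4).

1. The lines spanned by $P\phi_j$, $j\notin C$, are distinct and lie in the same cyclic order as their indices.
2. If $Py^*=0$, then $\nu_M=0$. Otherwise $\nu_M$ has mass one per period. If the line of $Py^*$ lies strictly between the lines of consecutive unoccupied positions $u,u'$, the mass is at $u$. If it equals the line of $u'$, the mass is split equally between $u$ and $u'$.
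3. If $0\le b-a<d-T$, then $\nu_M[a,b)=\frac12|\sigma(M,a)-\sigma(M,b)|$.

*Proof:* For an index $j\notin C$, let $\zeta_j=(-1)^{\#\{c\in C:\,c>j\}}$. For $i<j$ outside $C$, the determinant $\det[\Phi_C,\zeta_i\phi_i,\zeta_j\phi_j]$ equals an ordered minor and is positive.

Orient the plane by the form $\det[\Phi_C,\cdot,\cdot]$. The vectors $\zeta_jP\phi_j$ then have strictly increasing polar angles within a range shorter than $\pi$. This proves the first claim.

Index these angles by positions, and extend them to all unoccupied integers by $\theta_{u+d}=\theta_u+\pi$. If $Py^*=0$, then $\sigma(M,u)=0$ for all $u$. Otherwise let $\theta$ be the angle of $Py^*$, and let $z(u)$ be the first unoccupied integer at or after $u$. Then

$$\sigma(M,u)=\pm\operatorname{sgn}\sin(\theta-\theta_{z(u)}),$$

where the leading sign does not depend on $u$. The second claim follows.

In the third claim, $[b,a+d)$ has more than $T$ integers, so one is unoccupied. Hence $\theta_{z(b)}-\theta_{z(a)}<\pi$, and $\sigma(M,u)$ is monotone on $a\le u\le b$. The sum defining $\nu_M[a,b)$ telescopes. ■

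*Lemma 2 (Exchange Inequality):* Let $M$ have length $T-1$, and let $a\le b\le c$ with $c-a<d-T$. Each of the numbers

$$\nu_{(M,a)}[b,c),\qquad\nu_{(M,b)}[a,c),\qquad\nu_{(M,c)}[a,b)$$

is at most the sum of the other two.

*Proof:* By Lemma 1 and the symmetry of $\sigma$, they are half the pairwise distances between the real numbers $\sigma(M,a,b)$, $\sigma(M,a,c)$ and $\sigma(M,b,c)$. ■

*Inserting True Atoms:* For $A\subseteq S'$, let $M_A$ be the list containing the elements of $A$, then $N_l$ copies of each $a_l$, and then as many of $u_1,u_2,\dots$ as are needed to reach length $T$. Define

$$p_A(U)=\mathrm E\,\nu_{M_A}(U),\qquad p=p_\emptyset .$$

The algorithm uses $M_\emptyset$. Each $p_A$ has mass at most one per period. Moreover $p_{S'}=0$, because $S\subseteq F\cup Z(M_{S'})$.

*Lemma 3:* Let $J=[a,b)$ be a block, $\epsilon=1/(32|J|)$, $A\subseteq S'$, and $t\in S'\setminus A$. If $t\in J$, then

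$$p_{A\cup\{t\}}(J)\le(1+\epsilon)\,p_A(J)+2/r. \tag{10}$$

If $t\notin J$, choose an integer $t'\equiv t \pmod d$. Put $U=[a,t')$ when $t'\ge b$, and $U=[t',b)$ when $t'<a$. If $U$ has length less than $d-T$, then

$$p_A(J)\le p_{A\cup\{t\}}(J)+2\epsilon\,p_A(U)+2/r. \tag{11}$$

*Proof:* Let $M$ be $M_{A\cup\{t\}}$ with the entry $t$ deleted. Up to order, $(M,a_l)$ is the list $M_A$ formed with $N_l+1$ in place of $N_l$.

In (7), adjacent probabilities differ by the factor $1+\epsilon_l$. Each endpoint has probability at most $(1+\epsilon_l)^{-L/\epsilon_l}\le1/r$. The two ends of $J$ are boundaries with $\epsilon_l\le\epsilon$, where boundary $r$ is identified with boundary $0$. Hence, for $v\in\{a,b\}$ and any interval $V$ of length at most $d$,

$$(1-\epsilon)p_A(V)-\tfrac1r\ \le\ \mathrm E\,\nu_{(M,v)}(V)\ \le\ (1+\epsilon)p_A(V)+\tfrac1r. \tag{12}$$

By (6), every block has length at most $3d/4<d-T$. For $t\in J$, Lemma 2 gives

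$$\nu_{(M,t)}[a,b)\le\nu_{(M,a)}[t,b)+\nu_{(M,b)}[a,t).$$

Taking expectations and using (12) proves (10).

For $t'\ge b$, Lemma 2 gives

$$\nu_{(M,b)}[a,t')\le\nu_{(M,a)}[b,t')+\nu_{(M,t')}[a,b).$$

By (12),

$$(1-\epsilon)p_A(U)\le(1+\epsilon)\,p_A(U\setminus J)+p_{A\cup\{t\}}(J)+2/r,$$

which implies (11). For $t'<a$, the same calculation starts from

$$\nu_{(M,a)}[t',b)\le\nu_{(M,b)}[t',a)+\nu_{(M,t')}[a,b).\qquad■$$

For a block $J$, let $S_J=S'\cap J$ and let $k_J$ be its cardinality. Call $J$ *thin* if

$$\sum_{J'\supseteq J}\frac{k_{J'}}{|J'|}<1,$$

where the sum runs over $J$ and its ancestors among the blocks. Ancestors of a thin block are thin. A thin block has $k_J<|J|$, so a thin cell contains no element of $S'$.

*Lemma 4:* The thin cells have total $p$-mass at most $1/4$.

*Proof:* Put $G(J)=p_{S_J}(J)$. For a thin cell, $G$ equals $p$.

First let $J$ be one of the four blocks of height $L-2$, so that $\epsilon=1/(8r)$ in Lemma 3. Each $t\in S'\setminus J$ has a representative for which $U$ has length at most $7d/8<d-T$. Insert these elements one at a time, using (11) and $p_A(U)\le1$. Since $p_{S'}=0$,

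$$G(J)\le\frac{9k}{4r}. \tag{13}$$

Next let $J$ be a thin block with halves $I$ and $I'$. Since $k_J<|J|$ and $e^{1/32}<8/7$, repeated use of (10) gives

$$p_A(J)\le\tfrac87\left(p(J)+2k_J/r\right)\quad\text{for all }A\subseteq S_J .$$

Pass from $p_{S_I}(I)$ to $p_{S_J}(I)$ by inserting the elements of $S_{I'}$. Apply (11) to the block $I$, with $\epsilon=1/(16|J|)$ and $U\subseteq J$. Each insertion loses at most

$$\frac{p_A(J)}{8|J|}+\frac2r\le\frac{p(J)}{7|J|}+\frac3r .$$

Do the same for $I'$ and add. There are $k_J$ insertions in all, so

$$G(I)+G(I')\le G(J)+\frac{k_J\,p(J)}{7|J|}+\frac{3k_J}{r}. \tag{14}$$

Sum (14) over the thin blocks of positive height. The values of $G$ at intermediate thin blocks cancel, and those at non-thin halves can be dropped. The $k_J$ of any one height sum to at most $k$. Together with (13), this gives

$$\sum_{\text{thin cells }I}p(I)\le\frac{9k}{r}+\frac{3k(L-2)}r+\frac17\sum_{\text{thin }J}\frac{k_J\,p(J)}{|J|}.$$

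The last sum equals

$$\sum_{\text{cells }I}p(I)\sum_{\text{thin }J\supseteq I}\frac{k_J}{|J|}.$$

Each inner sum is either empty or is the sum defining the thinness of the smallest thin block above $I$. It is therefore less than one. Using $r\ge36kL$ and $L\ge9$, the total is at most

$$\frac{L+1}{12L}+\frac17<\frac14 .\qquad■$$

It remains to show that $Py^*$ is rarely too small to have a reliable direction. Put $\beta=4\eta/\rho$.

*Lemma 5:* The probability that $\|Py^*\|_2\le\beta$ and the iterate is not accurate is at most $1/4$.

*Proof:* Suppose $\|Py^*\|_2\le\beta$. Let $\xi$ be the least-squares fit to $y^*$ supported on $C$, so that $\|\Phi(\xi-x^*)\|_2\le\beta$. Put $\gamma=4\beta/\rho^2$, and call $j\in C$ *small* if $|\xi_j|\le\gamma$.

Suppose $C\setminus S$ contains a set $Q$ of $k$ small indices. Then $\xi-x^*-\xi_Q$ has at most $n-2$ nonzeros, and its image under $\Phi$ has norm at most $\beta+k\gamma$. Thus

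$$\|\xi-x^*\|_2\le(\beta+k\gamma)/\rho+k\gamma\le48k\eta/\rho^4 .$$

Also $x-\xi$ has at most $n$ nonzeros, so $\|x-\xi\|_2\le(\beta+\eta)/\rho\le5\eta/\rho^2$. The iterate is then accurate. On the event in the lemma, therefore, fewer than $2k$ indices of $C$ are small.

The entries $u_1,\dots,u_{3k}$ always belong to the list. Let $C_i$ be the set $C$ formed with entry $u_i$ omitted. It is independent of $u_i$. Call $i$ *exceptional* if either of the following holds.

- The position $u_i$ lies in $C_i$.
- The position $u_i$ lies outside $C_i$, and after projecting out $\Phi_{C_i}$, the image of $y^*$ is nonzero and its line makes an angle below $\rho/2$ with that of $\phi_{u_i}$.

By (∗), at most one position satisfies the second condition. So $i$ is exceptional with probability at most $T/d$.

If $u_i\notin C_i$, then $C=C_i\cup\{u_i\}$, and no other entry equals $u_i$. Suppose also that $u_i$ is not small. After projecting out $\Phi_{C_i}$, the vector $y^*$ is the image of $\xi_{u_i}\phi_{u_i}$, of length greater than $4\beta/\rho$, plus an orthogonal vector of length at most $\beta$. Then $i$ is exceptional.

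On the event in the lemma, the non-exceptional $i$ thus give distinct small indices, so more than $k$ of the $3k$ values of $i$ are exceptional. By Markov's inequality this has probability at most $3T/d\le3/16$. ■

*Proof of Theorem 2:* We prove the statement for all $\eta\ge0$, with "$x$ is accurate" in place of "$x=x^*$". Let $\mathcal A$ be the event that $x$ is accurate, and let $\mathcal B$ be the event $\|Py^*\|_2>\beta$. By Lemma 5, $\Pr(\mathcal A\cup\mathcal B)\ge3/4$.

On $\mathcal B$, the angle between $Py$ and $Py^*$ is at most $\arcsin(\rho/4)<\rho/2$. The line of $P\phi_{j^*}$ is a nearest one to $Py$. By (∗), the line of $Py^*$ then lies strictly between the lines of the predecessor and the successor of $j^*$. By Lemma 1, $\nu_M$ is a unit mass per period carried by $j^*$ and its predecessor.

Given such a list $M$, the pivot lies in a non-thin cell with probability at least half the $\nu_M$-mass of the non-thin cells. By Lemma 4, the probability that $\mathcal A$ occurs or the pivot lies in a non-thin cell is at least

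$$\Pr(\mathcal A)+\tfrac12\left[\Pr(\mathcal B\setminus\mathcal A)-\tfrac14\right]\ge\tfrac12\left[\tfrac34-\tfrac14\right]=\tfrac14 .$$

Finally, if the cell $I$ of the pivot is not thin, then

$$1\le\sum_{J\supseteq I}\frac{k_J}{|J|}=\sum_{i\in S'}\ \sum_{J\supseteq I,\ i\in J}\frac1{|J|}\le2\sum_{i\in S}g_i ,$$

which is (9). ■

*Proof of Theorem 1:* Consider the potential

$$\Psi=\sum_{i\in S}\ln(\mu_i/W).$$

It starts at or above $-k\ln m$ and is never positive.

In (8), one cell has $g=1$, and for each $1\le h\le L-2$ there are $2^{h-1}$ cells with $g=2^{-h}$. By (6), $W$ grows by a factor of at most

$$1+\frac{3L}{2r}\le1+\frac1{24k}.$$

This lowers $\Psi$ by at most $1/24$ per iteration. The scores never decrease. Since $\ln(1+g)\ge\frac23g$ on $[0,1]$, an iteration satisfying (9) raises $\sum_{i\in S}\ln\mu_i$ by at least $1/3$.

Let $\tau$ be the first iteration with an accurate iterate, and put $\tau_s=\min(\tau,s)$. By Theorem 2, in the form just proved, the expected number of the first $\tau_s$ iterations that satisfy (9) is at least $\frac14\mathrm E\tau_s-1$. Therefore

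$$\tfrac13\left(\tfrac14\mathrm E\tau_s-1\right)-\tfrac1{24}\mathrm E\tau_s\le k\ln m .$$

Letting $s\to\infty$ gives, for every $\eta\ge0$,

$$\mathrm E\tau\le24k\ln m+8. \tag{15}$$

When $\eta=0$, an accurate iterate equals $x^*$. No other feasible vector is $k$-sparse, since $2k\le n$. This proves the first part.

For the second part, note that after $s$ iterations the scores are constant on each of $O(sn)$ intervals of indices. Sorting and bisection on this representation give $F$ and the cell boundaries in $\mathrm{poly}(n,s,\log m)$ operations. Step 3 costs no more.

As in Lemma 1, the sign of $\det[\Phi_C,\zeta_j\phi_j,y]$ is monotone in $j\notin C$. Bisection locates the two lines adjacent to $Py$ with $O(\log m)$ determinants. If the sign is constant and nonzero, these are the lines of the first and last indices outside $C$. One $n\times n$ system then gives $x$. Squaring the quantities $w_j|x_j|$ avoids square roots, and for rational data all numbers involved have polynomial length. ■

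*Proof of Theorem 3:* By (15) and Markov's inequality, some iterate is accurate with probability at least $1/2$. Its truncation is within $106k\eta/\rho^4$ of $x^*$. The difference has at most $2k$ nonzeros, so this truncation has residual at most $150k^{3/2}\eta/\rho^4+\eta$.

The residual of $\hat x$ is no larger. Hence

$$\|\Phi(\hat x-x^*)\|_2\le152\,k^{3/2}\eta/\rho^4 .$$

Since $\hat x-x^*$ has at most $2k\le n$ nonzeros, dividing by $\rho$ completes the proof. ■
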